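# Cube-root width bounds for semidefinite programs with many constraints

Claude

*Autonomous unpublished manuscript*

Technical report, January 2027

**Abstract**

The smoothing method of Baes and Bürgisser solves a semidefinite program with $m$ constraints and width $\rho$ to relative accuracy $\delta$ in $\tilde{\mathcal O}(\rho/\delta)$ iterations. We study how far the dependence on $\rho$ can be reduced. For positive semidefinite constraint matrices, we give a deterministic method with the same iteration cost that makes $\tilde{\mathcal O}(1/\delta+\rho^{1/3}\delta^{-2/3})$ passes over the constraints. Conversely, let $\delta\le1/9$ and let the dimensions be polynomially large. Every randomized algorithm whose memory is smaller than $m$ by a fixed power of $\rho/\delta$ then needs $\Omega(\rho^{1/3}\delta^{-2/3})$ passes. The two bounds agree up to logarithmic factors when $\rho\ge1/\delta$. With unlimited memory, $\Omega((\rho/\delta)^{1/3})$ exact evaluations of the constraint operator and of its adjoint remain necessary.

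## 1 Introduction

Many semidefinite programs (SDPs) from experimental design and from relaxations of quadratic problems have far more constraints than variables. The main expense of an iterative method is then to go through the list of constraints, and the number of such passes largely determines its running time.

Baes and Bürgisser [BB09] apply Nesterov's smoothing [Nes05] to SDPs with $m$ inequality constraints and a positive definite objective matrix of size $n$. They reach a relative accuracy $\delta$ after

$$\mathcal O\left(\frac{\rho}{\delta}\sqrt{\ln(m)\ln(n)}\right)$$

iterations of cost $\mathcal O(n^3+mn^2)$. The *width* $\rho$ bounds the norms of the constraint matrices, measured in the metric of the objective and multiplied by a known upper bound on the optimal value. It can be very large when the objective matrix is ill-conditioned.

Their approach extends work of Chudak and Eleutério [CE05] on linear programs. For linear programs with nonnegative data, the width can be avoided altogether: Diakonikolas and Kornowski [DK26] need only $\tilde{\mathcal O}(1/\delta)$ matrix-vector products. Can it also be avoided for SDPs? If not, which power of it is needed?

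It pays to separate the two ends of the spectrum. Suppose that the normalized constraint matrices have their eigenvalues in $[-\ell,\rho]$, where $0\le\ell\le\rho$, and set

$$\Lambda:=\left(\frac{(1+\ell)\rho}{\delta^2}\right)^{1/3}.$$

Positive semidefinite data correspond to $\ell=0$. The symbol $\tilde{\mathcal O}$ hides a fixed power of $\ln(mn\rho/\delta)$. We prove three results, of which the first two assume $\delta\le1/9$ and $\rho\ge3$.

- Every randomized algorithm with $s$ bits of memory needs at least $\Lambda/26-2$ passes, provided that $n\ge\Lambda^3\ln(80m)$ and $m\ge\Lambda^6(s+\ln m)$. Its computations are otherwise unrestricted (Theorem 4.1).
- A randomized algorithm with unlimited memory, which sees the data through the constraint operator and its adjoint, needs at least $(\rho/\delta)^{1/3}/20-2$ evaluations. This holds for $\ell=0$, $n\ge(\rho/\delta)^4$, and $m=n^4$ (Theorem 4.2).
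- For all $m$ and $n$, a deterministic method needs $\tilde{\mathcal O}((1+\ell)/\delta+\Lambda)$ passes or evaluations, each of cost $\mathcal O(n^3+mn^2)$ (Theorem 5.1).

In the stated ranges of dimension and memory, the number of passes is thus determined up to logarithmic factors whenever $\rho\ge(1+\ell)^2/\delta$. For fixed $\ell$ and $\delta$, the optimal exponent of $\rho$ is $1/3$ in both models.

Jain and Yao [JY11] and Allen-Zhu et al. [ALO16] give width-independent methods for positive SDPs whose inequalities point in the opposite direction. Our case $\ell=0$ is the *pure covering* problem of Jambulapati et al. [JLL+20]. Their claimed iteration bound, polylogarithmic in the width and in the dimensions, turned out to have a flawed proof, and they pose such a bound as an open problem. Theorem 4.2 excludes it for methods based on operator evaluations. It makes no claim about general parallel algorithms.

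For matrix games with bounded entries, the deterministic number of matrix-vector products is of order $\varepsilon^{-2/3}$ up to logarithmic factors, where $\varepsilon$ is the absolute accuracy [KS24, KOS26]. Wu and Fang [WF26] extend the lower bound to randomized methods. These results concern diagonal matrices and so, by [DK26], cannot yield a polynomial dependence on the width for positive data. The pass lower bounds of Assadi et al. [AKZ19] concern exact linear programming in dimension two, where logarithmically many passes suffice. Polynomial pass bounds are known for exact graph problems [ACK19].

Our hard instances combine pointer chasing [NW93] with chains of differences of hidden vectors, a standard device in oracle lower bounds (see e.g. [KS24, CJJS21]). Our method uses the ball acceleration of Carmon et al. [CJJ+20], in the form given in [CJJS24]. That technique is known to produce cube roots for $\ell_\infty$-regression, which corresponds to an objective matrix of rank one. The additional step needed for a general objective is Lemma 5.2. It shows that the SDP reduces to convex problems in a *factor* of the matrix variable, and that the squared distances to be travelled in these problems have a logarithmic sum.

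Section 2 treats pointer chasing. Section 3 defines the problem and the two models of computation. We prove the lower bounds in Section 4 and the upper bound in Section 5, with one subroutine deferred to the Appendix.

## 2 Pointer chasing

Let $T\ge2$ and let $N\ge2$ be even. Draw independent uniform permutations $\pi_1,\dots,\pi_T$ of $\{1,\dots,N\}$, and set $v_0:=1$ and $v_i:=\pi_i(v_{i-1})$. Alice owns the permutations of odd index and Bob those of even index. They want to know whether $v_T\le N/2$.

A *protocol* consists of messages $\Xi_1,\dots,\Xi_{T-1}$, where $\Xi_p$ is sent by the owner of $\pi_{p+1}$. A message is a vector of real numbers. It depends measurably on the sender's permutations, on the earlier messages, and on independent private and shared random variables. We write $\mathcal I$ for the mutual information, in nats, between the permutations and the messages, given the shared variables.

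The next lemma is a variant of the bound of Nisan and Wigderson [NW93]; permutations are also treated in [BGGS19]. We include a proof because we need real-valued messages.

**Lemma 2.1** *If $\mathcal I+T\ln N\le N/(20T)^4$, then no function of the messages and of the shared variables decides whether $v_T\le N/2$ with probability larger than $3/5$.*

**Proof**
Let $J:=\mathcal I+T\ln N$. We show that every protocol succeeds with probability at most $1/2+2T(J/N)^{1/4}$. This bound is concave in $\mathcal I$, so we may fix the shared variables. We may also assume $J\le N/16$, as the bound is otherwise trivial.

Let the owner of $\pi_p$ announce $v_p$ after the message $\Xi_p$, and put

$$\Pi_p:=(\Xi_1,v_1,\dots,\Xi_p,v_p),\qquad \Gamma_p:=(\Pi_{p-1},\Xi_p).$$

Each entry is computed by one player from that player's data and the earlier entries. Hence the data of the two players are independent given $\Pi_p$, and also given $\Gamma_p$.

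Let $\epsilon_p$ be the expected total variation distance between the law of $v_{p+1}$ given $\Pi_p$ and the uniform law $U$. Then $\epsilon_0=0$. Let $d_a\in[0,1]$ be the distance between the law of $\pi_{p+1}(a)$ given $\Gamma_p$ and $U$.

The sender of $\Xi_p$ does not own $\pi_p$. Therefore $v_p$ has the same law given $\Gamma_p$ as given $\Pi_{p-1}$, and it is independent of $\pi_{p+1}$ given $\Gamma_p$. It follows that

$$\epsilon_p=\mathbb E\sum_a\Pr[v_p=a\mid\Gamma_p]\,d_a\le\epsilon_{p-1}+\mathbb E\,\frac1N\sum_ad_a.\tag{2.1}$$

The mutual information between $\pi_{p+1}$ and $\Gamma_p$ is at most $J$. For a set $\mathcal K$ of $t\le N/2$ points, subadditivity of the entropy gives

$$\sum_{a\in\mathcal K}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\pi_{p+1}(a)\mid\Gamma_p)\,\|\,U\big)\le J+\ln\frac{N^t}{N(N-1)\cdots(N-t+1)}\le J+\frac{t^2}{N}.$$

Take $t:=\lceil\sqrt{JN}\rceil\le2\sqrt{JN}\le N/2$ and average over $\mathcal K$. The mean divergence is at most $J/t+t/N\le3\sqrt{J/N}$. By the inequalities of Pinsker and Jensen, the last term of (2.1) is at most $2(J/N)^{1/4}$. The success probability is at most $1/2+\epsilon_{T-1}$, which proves the claim. ■

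## 3 Semidefinite programming

### 3.1 The problem and its generic model

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with the Frobenius product $\langle\cdot,\cdot\rangle$. For $m,n\ge2$, we consider

$$\mathrm{OPT}:=\max\{\langle C,X\rangle:\ \langle A_j,X\rangle\le1\text{ for }j=1,\dots,m,\ X\succeq0\}\tag{3.1}$$

under the assumptions of [BB09].

**Assumption 1:** $C=LL^T$ with $L$ invertible.

**Assumption 2:** A vector $\bar y\ge0$ with $\sum_j\bar y_jA_j\succeq C$ is known.

We rescale $C$ so that $\sum_j\bar y_j=1$, and define

$$B_j:=L^{-1}A_jL^{-T},\qquad\phi(X):=\max_j\langle B_j,X\rangle,\qquad\Delta_n^M:=\{X\succeq0:\operatorname{Tr}X=1\}.$$

The *generic model* is the problem $\phi^*:=\min\{\phi(X):X\in\Delta_n^M\}$. Proposition 4.1 of [BB09] states that $\mathrm{OPT}=1/\phi^*$, and Assumption 2 gives $\phi^*\ge1$. If $X\in\Delta_n^M$ and $\phi(X)\le c$, then $L^{-T}XL^{-1}/c$ is feasible for (3.1) and has the objective value $1/c$.

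For $\rho\ge1$ and $0\le\ell\le\rho$, let $\mathcal P(\ell,\rho)$ be the class of instances with $-\ell I\preceq B_j\preceq\rho I$ for every $j$. A *$\delta$-estimate* is a number in $[(1-\delta)\mathrm{OPT},\mathrm{OPT}]$. A feasible matrix has *relative accuracy* $\delta$ if its objective value is a $\delta$-estimate.

### 3.2 Two models of computation

In both models, the algorithm knows $m,n,\ell,\rho,\delta,C$, and $\bar y$. Random bits and computation are free.

A *multi-pass algorithm with $s$ bits of memory* reads $B_1,\dots,B_m$ in this order during each pass. It may do anything with the current matrix, but it retains at most $s$ bits between two matrices.

An *operator method* has unlimited memory. It learns about the data through exact evaluations of

$$\mathcal A(u):=\sum_ju_jB_j\qquad\text{or}\qquad\mathcal A^*(X):=(\langle B_j,X\rangle)_{j=1}^m$$

at arbitrary, adaptively chosen points $u\in\mathbb R^m$ and $X\in\mathcal S_n$. The scheme of [BB09] is an operator method.

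### 3.3 Norms and matrix inequalities

We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector. On $\Delta_n^M$, the relative entropy $D(Y\|X):=\operatorname{Tr}Y(\ln Y-\ln X)$ is nonnegative, and $D(Y\|I/n)\le\ln n$. We use three known facts.

**(F1)** For $X,Y\in\mathcal S_n$, we have $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ (Golden–Thompson, see [Bha97]).

**(F2)** If $Y$ is a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, then $\mathbb E\|Y\|\le(e-1)\|\mathbb EY\|+b\ln q$ [Tro15, Theorem 5.1.1].

**(F3)** An $n\times n$ matrix with independent standard Gaussian entries has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ [DS01]. The same then holds for its symmetric part, which is a standard Gaussian vector of $\mathcal S_n$.

## 4 Lower bounds for the generic model

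Throughout this section, $0<\delta\le1/9$ and $\rho\ge3$.

### 4.1 Transforming a pointer chase into a semidefinite program

Set $\lambda:=\rho/100$ and $d:=n-1$. We consider an integer $k\ge4$ and a number $\alpha$ that satisfy

$$0\le\alpha\le\sqrt{(1+\ell)\lambda},\qquad\frac{2\alpha}{k^{3/2}}+\frac{\lambda}{k^3}\ge9\delta,\qquad d\ge800k^3\ln(80m),\qquad m\ge2k.\tag{4.1}$$

We can then choose $0<\sigma\le k^{-1/2}$ with

$$\frac{2\alpha\sigma}{k}+\frac{\lambda\sigma^2}{k^2}=9\delta.\tag{4.2}$$

Let $T:=k-2$ and $N:=2\lfloor m/(2k)\rfloor\ge m/(2k)$. We form a graph with the vertices $(i,a)$, for $0\le i\le T$ and $1\le a\le N$, together with a source and a sink.

- The *hidden* arcs go from $(i-1,a)$ to $(i,\pi_i(a))$.
- The *public* arcs go from the source to $(0,1)$, and from $(T,a)$ to the sink for $a\le N/2$.

Let $e_0$ be the first coordinate vector of $\mathbb R^n$, and let $P:=I-e_0e_0^T$. We attach a vector $w_x$ to each vertex $x$. The source receives $\sigma e_0$ and the sink receives $0$. The other vectors are independent and uniform in $\{0\}\times\{\pm d^{-1/2}\}^d$. An arc from $x$ to $x'$ gives the constraint matrix

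$$I+\alpha(e_0z^T+ze_0^T)+\lambda zz^T,\qquad z:=w_x-w_{x'}.\tag{4.3}$$

We add the matrices $2P$ and $I$. This makes $TN+N/2+3\le m$ constraints, and we complete the list with copies of $I$. Finally, $C:=I$, and $\bar y$ selects a constraint $I$.

**Proposition 4.1** *The instance belongs to $\mathcal P(\ell,\rho)$. For any fixed permutations:*

1. *if $v_T\le N/2$, then $\phi^*\ge1+3\delta$;*
2. *if $v_T>N/2$, then $\phi^*\le1+0.9\delta$ with probability at least $39/40$.*

**Proof**
Completing the square shows that the matrix (4.3) dominates $(1-\alpha^2/\lambda)I\succeq-\ell I$. Since $\|z\|\le2$ and $1+\ell\le2\rho$, its eigenvalues are at most $1+4\alpha+4\lambda\le1+0.61\rho\le\rho$.

Suppose that $v_T\le N/2$. A path of $k$ arcs leads from the source to the sink, and the mean of its vectors $z$ is $\bar z=\sigma e_0/k$. The mean of the matrices $zz^T$ dominates $\bar z\bar z^T$. By (4.2), the mean of the $k$ constraint matrices dominates $I+9\delta e_0e_0^T$. For $X\in\Delta_n^M$ and $t:=e_0^TXe_0$, we obtain

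$$\phi(X)\ge\max\{1+9\delta t,\ 2(1-t)\}\ge1+3\delta,$$

by distinguishing the cases $t\ge1/3$ and $t<1/3$.

Suppose now that $v_T>N/2$. Let $x_i:=(i,v_i)$ and

$$y:=e_0+\sigma\sum_{i=0}^Tw_{x_i}.$$

For a vertex $x$ other than the source and the sink, the quantity $d\sum_{i:x_i\ne x}w_x^Tw_{x_i}$ is a sum of at most $kd$ independent signs. By Hoeffding's inequality, with probability at least $1-2m\exp(-d/(800k^3))\ge39/40$, all these vertices satisfy

$$\Big|\sum_{i:x_i\ne x}w_x^Tw_{x_i}\Big|\le\frac1{20k}.\tag{4.4}$$

Call the source and the vertices $x_i$ *marked*. By (4.4), $w_x^Ty$ lies within $\sigma/(20k)$ of $\sigma$ if $x$ is marked, and within the same distance of $0$ otherwise.

The maps $\pi_i$ are bijective and $x_T$ is not joined to the sink. Hence no arc joins a marked and an unmarked vertex, and $|z^Ty|\le\sigma/(10k)$ for every arc. By (4.2), every matrix $B$ of the form (4.3) satisfies

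$$y^TBy\le\|y\|^2+0.9\delta\le(1+0.9\delta)\|y\|^2.$$

Moreover, (4.4) gives $\|Py\|^2\le\sigma^2(k-1)(1+1/(20k))\le1$, so that $y^T(2P)y\le\|y\|^2$. It remains to evaluate $\phi$ at $yy^T/\|y\|^2$. ■

A perturbation of norm at most $\delta/10$ in each hidden constraint changes $\phi^*$ by at most $\delta/10$. Since

$$\frac1{1+2.9\delta}<\frac{1-\delta}{1+\delta},\tag{4.5}$$

a $\delta$-estimate distinguishes the two cases of the proposition, even after such a perturbation.

### 4.2 Number of passes

**Theorem 4.1** *Let $0<\delta\le1/9$, $\rho\ge3$, $0\le\ell\le\rho$, and $s\ge1$. Assume that*

$$n\ge\Lambda^3\ln(80m)\qquad\text{and}\qquad m\ge\Lambda^6(s+\ln m).$$

*Suppose that a multi-pass algorithm with $s$ bits of memory returns a $\delta$-estimate with probability at least $2/3$ on every instance of $\mathcal P(\ell,\rho)$ of this size. Then it makes at least $\Lambda/26-2$ passes in the worst case.*

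**Proof**
Let $k:=\lfloor\Lambda/13\rfloor$ and $\alpha:=\sqrt{(1+\ell)\lambda}=\delta\Lambda^{3/2}/10$. There is nothing to prove if $k<4$. Otherwise (4.1) holds, because $13^{3/2}>45$ and $800k^3\le\Lambda^3/2$.

We list the public constraints first, then those of Bob's arcs, and then those of Alice's arcs. The vectors $w_x$ and the random bits of the algorithm are shared. The players simulate one pass by sending the memory content twice, and Alice replaces her last message by the decision obtained from (4.5). This decision is correct with probability at least $\frac23\cdot\frac{39}{40}>\frac35$.

If there are at most $(T-1)/2$ passes, we obtain a protocol, after padding with empty messages. It satisfies $\mathcal I\le Ts$. Since $\Lambda^6\ge13^6k^6\ge2\cdot20^4k^6$, we have

$$\mathcal I+T\ln N\le k(s+\ln m)\le\frac{km}{\Lambda^6}\le\frac{N}{(20T)^4}.$$

This contradicts Lemma 2.1. The number of passes is therefore at least $T/2\ge\Lambda/26-2$. ■

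The proof only limits the information exchanged between two parts of the list. The bound therefore persists if each constraint has unlimited storage of its own, accessible while it is being read, for instance for a Lagrange multiplier.

### 4.3 Number of operator evaluations

One evaluation of $\mathcal A^*$ returns $m$ real numbers and could disclose all the permutations. We prevent this by taking $\alpha=0$ and adding Gaussian noise to the instance. Hiding a planted structure from matrix-vector products in this way is an idea familiar from [SER18].

**Theorem 4.2** *Let $0<\delta\le1/9$, $\rho\ge3$, $n\ge(\rho/\delta)^4$, and $m=n^4$. Suppose that a randomized operator method returns a $\delta$-estimate with probability at least $2/3$ on every instance of $\mathcal P(0,\rho)$ of this size. Then it makes at least $(\rho/\delta)^{1/3}/20-2$ evaluations in the worst case.*

**Proof**
Let $k:=\lfloor(\rho/\delta)^{1/3}/10\rfloor$ and $\alpha:=0$. We may assume $k\ge4$. Then $n\ge(10k)^{12}$, the conditions (4.1) hold, and $N\ge n^3$.

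We add $\nu G_j$ to each hidden constraint, where $\nu:=\delta/(30\sqrt n)$ and the $G_j$ are independent standard Gaussian vectors of $\mathcal S_n$. By (F3), all perturbations have norm at most $\delta/10$ with probability at least $39/40$. The eigenvalues of the hidden constraints then lie between $1-\delta/10$ and $1+4\lambda+\delta/10$, so the instance belongs to $\mathcal P(0,\rho)$. By Proposition 4.1 and (4.5), the method decides whether $v_T\le N/2$ with probability at least $\frac23\cdot\frac{19}{20}>\frac35$.

Suppose that it makes at most $(T-1)/2$ evaluations. We enforce this limit on all inputs. Each $G_j$ is private to the owner of the corresponding arc, while the $w_x$ and the random bits of the method are shared. For each evaluation, Bob and then Alice send the contribution of their own constraints. This defines a protocol, and it remains to bound $\mathcal I$.

Write the hidden constraints as

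$$B_j=I+\frac{2\lambda}{d}P+M_j+\nu G_j,\qquad M_j:=\lambda\Big(z_jz_j^T-\frac2dP\Big).$$

Let $M$ and $G$ be the matrices with rows $M_j$ and $G_j$, expressed in an orthonormal basis of $\mathcal S_n$. Up to known terms, the messages consist of at most $T$ left or right products of $M+\nu G$ with adaptively chosen vectors.

Fix the permutations and the shared variables, and consider a right product with a vector $x$. We may assume that $x$ is a unit vector orthogonal to the earlier right vectors. Let $E$ be the projector onto the orthogonal complement of the earlier left vectors. The only part of the answer not determined by the past is $E(M+\nu G)x$.

The linear forms that define $EGx$ are orthogonal to all those observed before. Given the past, $EGx$ is therefore a standard Gaussian vector in the range of $E$. The divergence between the conditional law of this answer and its conditional law for $M=0$ is

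$$\frac{\|EMx\|^2}{2\nu^2}\le\frac{\|M\|^2}{2\nu^2}.$$

Left products are treated in the same way. The law of the messages for $M=0$ does not depend on the permutations, and the mutual information is at most the mean divergence from any such law. The chain rule yields

$$\mathcal I\le\frac{T\,\mathbb E\|M\|^2}{2\nu^2}.\tag{4.6}$$

For fixed permutations, the $N$ arcs of one layer have disjoint endpoints. Their matrices $M_j$ are thus independent and centered, and $\|M_j\|_F^2\le20\lambda^2$. If $\|X\|_F=1$, then $z_j^TXz_j$ is a quadratic form in $2d$ independent signs whose matrix has Frobenius norm at most $2/d$. Hence $\mathbb E\langle M_j,X\rangle^2\le8\lambda^2/d^2$. Applying (F2) to the contribution of each layer to $M^TM$, we get

$$\mathbb E\|M\|^2\le T\lambda^2\left(\frac{14N}{d^2}+40\ln n\right)\le\frac{15T\lambda^2N}{d^2}.$$

We insert this bound in (4.6) and use $n\ge(\rho/\delta)^4\ge10^6T^6(\rho/\delta)^2$:

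$$\mathcal I\le\frac{T^2(\rho/\delta)^2N}{n}\le\frac{N}{2(20T)^4}.$$

As $N\ge n^3$, the term $T\ln N$ obeys the same bound. This contradicts Lemma 2.1. ■

## 5 Solving the generic model

### 5.1 A proximal step on a factor of the matrix variable

We first treat a normalized problem. Let $W\ge1$ and $0<\varepsilon\le1$, and assume that

$$0\preceq B_j\preceq WI\ \text{ for all }j,\qquad\phi(X^*)\le1\ \text{ for some }X^*\in\Delta_n^M.\tag{5.1}$$

We look for $X\in\Delta_n^M$ with $\phi(X)\le1+\varepsilon$. For this problem, $\tilde{\mathcal O}$ hides powers of $\ln(mnW/\varepsilon)$. We set

$$\Theta:=\ln(mn^2)+2,\qquad K:=\lfloor4\Theta/\varepsilon\rfloor+1,\qquad\gamma:=\frac1{9K},$$

$$Q:=3+\ln\frac m\gamma,\qquad r:=\frac1{2\sqrt{WQ}},\qquad\eta:=\frac{\gamma r}{24W}.$$

We use the smooth maximum $g(S):=\ln\sum_j\exp\langle B_j,S\rangle\ge\phi(S)$. We also need an exponential whose growth becomes polynomial beyond $Q$. Define $\psi$ on $[0,\infty)$ by

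$$\psi(q):=e^{q-1}\ \text{ for }q\le Q,\qquad\psi'(q):=e^{Q-1}(q/Q)^Q\ \text{ for }q\ge Q.$$

This function is twice continuously differentiable, and $\psi''(q)=\min\{1,Q/q\}\,\psi'(q)$.

Let $X\in\Delta_n^M$ and $R:=X^{1/2}$, so that $\|R\|_F=1$. Let $\omega_j\ge\gamma/m$ be weights with $\sum_j\omega_j\le1+3\gamma$. For an arbitrary real $n\times n$ matrix $H$, put $q_j(H):=\langle B_j,HH^T\rangle$ and

$$F(H):=\sum_j\omega_j\psi(q_j(H))+\|H-2R\|_F^2,\qquad Z(H):=I+\sum_j\omega_j\psi'(q_j(H))B_j.\tag{5.2}$$

Then $\nabla F(H)=2Z(H)H-4R$. For $Z\succ0$, we write $\|E\|_Z^2:=\operatorname{Tr}(E^TZE)$.

**Lemma 5.1** *For all $H$, $H'$, and $E$,*

$$2\|E\|_{Z(H)}^2\le\nabla^2F(H)[E,E]\le(2+4Q)\|E\|^2_{Z(H)},\qquad Z(H')\preceq e^{\|H'-H\|_F/r}Z(H).$$

*The minimizer $H^*$ of $F$ satisfies $\|H^*\|_F\le2$, $\|H^*-R\|_F\le1$, and $q_j(H^*)<Q$ for every $j$. Also, $0\le F(H^*)\le F(0)\le5$.*

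**Proof**
We have

$$\nabla^2F(H)[E,E]=2\|E\|_{Z(H)}^2+4\sum_j\omega_j\psi''(q_j(H))\langle B_jH,E\rangle^2.$$

The first claim follows from $\langle B_jH,E\rangle^2\le q_j(H)q_j(E)$ and $q\psi''(q)\le Q\psi'(q)$. The gradient of $\ln\psi'(q_j(H))$ has norm at most $2\sqrt{Wq_j}\min\{1,Q/q_j\}\le1/r$, which gives the second claim.

The norm bounds follow from $H^*=2Z(H^*)^{-1}R$ and $Z(H^*)\succeq I$. Finally, $F(0)\le(1+3\gamma)/e+4\le5$. Thus $\psi(q_j(H^*))\le5m/\gamma<\psi(Q)$. ■

An *evaluation* at $H$ returns a matrix $\tilde Z$ with $Z(H)\preceq\tilde Z\preceq Z(H)+\zeta I$. The tolerance $\zeta$ will account for rounding.

**Proposition 5.1** *Let $\tau:=\min\{1,(W\varepsilon)^{-1/3}\}$. There is a tolerance $0<\zeta\le\gamma/2$, with $\ln(1/\zeta)=\tilde{\mathcal O}(1)$, for which*

$$\tilde{\mathcal O}\left(\frac1\tau+\tau^2W\|H^*-R\|_F^2\right)$$

*evaluations suffice to compute $H$ with $\|H-H^*\|_F\le\eta$. All evaluation points have Frobenius norm at most $5$.*

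The proof is in the Appendix. The outer loop below combines exponential multipliers [TB93] with a matrix multiplicative update, which is analysed through (F1) as in [AK07].

**Algorithm 5.1** Factored proximal scheme

1. Set $S:=0$ and $X:=I/n$.
2. Compute $\hat g$ with $\hat g\le g(S)\le\hat g+\gamma$. If $\hat g+\gamma\le(1+\varepsilon)\operatorname{Tr}S$, return $S/\operatorname{Tr}S$.
3. Define $F$ by (5.2), with $R:=X^{1/2}$ and $\omega_j:=\exp(\langle B_j,S\rangle-\hat g)+\gamma/m$.
4. Compute $H$ by Proposition 5.1, and obtain $\tilde Z$ by an evaluation at $H$.
5. Set $S:=S+HH^T$ and $X:=\exp(\ln X-\ln\tilde Z)/\operatorname{Tr}\exp(\ln X-\ln\tilde Z)$. Go to Step 2.

The weights are admissible, since they sum to at most $e^\gamma+\gamma\le1+3\gamma$. The test in Step 2 fails for $S=0$, and every returned matrix satisfies $\phi\le1+\varepsilon$.

**Lemma 5.2** *Assume (5.1). One iteration of Algorithm 5.1 changes the potential*

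$$\Phi:=g(S)-\operatorname{Tr}S+2D(X^*\|X)$$

*to a value $\Phi_+\le\Phi-2\|H^*-R\|_F^2+9\gamma$.*

**Proof**
Write $q_j:=q_j(H^*)$, $p_j:=\omega_je^{q_j-1}$, and $\mu:=\sum_jp_j$. By Lemma 5.1, we have $\mu\le5$ and $Z:=Z(H^*)=I+\sum_jp_jB_j$. The optimality condition $ZH^*=2R$ implies

$$\|H^*\|_F^2+\sum_jp_jq_j=2\langle R,H^*\rangle=4\langle X,Z^{-1}\rangle.\tag{5.3}$$

Since $\omega_j\ge\exp(\langle B_j,S\rangle-g(S))$, we have $g(S+H^*H^{*T})-g(S)\le1+\ln\mu\le\mu$. The function $g(S)-\operatorname{Tr}S=\ln\sum_j\exp\langle B_j-I,S\rangle$ is $W$-Lipschitz for the trace norm, and $HH^T-H^*H^{*T}$ has trace norm at most $5\eta\le\gamma/W$. Therefore $g(S)-\operatorname{Tr}S$ increases by at most

$$\mu-\|H^*\|_F^2+\gamma.\tag{5.4}$$

Next, Lemma 5.1 and $\|Z\|\le6W$ give $\|\tilde Z-Z\|\le\zeta+6W(e^{\eta/r}-1)\le\gamma$. Both matrices dominate $I$, so $\|\tilde Z^{-1}-Z^{-1}\|\le\gamma$ as well.

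Replacing $\tilde Z$ by $\tilde Z/2$ does not alter the update of $X$. By (F1) and $\ln t\le t-1$, the increase of $2D(X^*\|X)$ is

$$\begin{aligned}2\langle X^*,\ln(\tilde Z/2)\rangle+2\ln\operatorname{Tr}\exp\big(\ln X-\ln(\tilde Z/2)\big)&\le\langle X^*,\tilde Z\rangle+4\langle X,\tilde Z^{-1}\rangle-4\\&\le\mu-3+2\langle R,H^*\rangle+5\gamma.\end{aligned}\tag{5.5}$$

The last step uses $\langle X^*,Z\rangle\le1+\mu$ and (5.3). We add (5.4), (5.5), and the identity $2\|H^*-R\|_F^2=2\|H^*\|_F^2-4\langle R,H^*\rangle+2$. With (5.3), this gives

$$\Phi_+-\Phi+2\|H^*-R\|_F^2\le2\mu-\sum_jp_jq_j-1+6\gamma=\sum_j\omega_je^{q_j-1}(2-q_j)-1+6\gamma.$$

As $e^{q-1}(2-q)\le1$ for every $q$, the right-hand side is at most $9\gamma$. ■

### 5.2 Iteration number and complexity

**Proposition 5.2** *Under (5.1), Algorithm 5.1 stops after at most $K$ iterations and $\tilde{\mathcal O}(1/\varepsilon+W^{1/3}\varepsilon^{-2/3})$ evaluations.*

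**Proof**
Let $H_i$ be the matrix computed in iteration $i$, and let $h_i\le1$ be the corresponding distance $\|H^*-R\|_F$. Suppose that the test in Step 2 fails after $t\le K$ iterations. Then $\Phi\ge\varepsilon\operatorname{Tr}S-\gamma$. The initial potential is at most $\ln(mn^2)$, so Lemma 5.2 gives

$$\varepsilon\sum_{i\le t}\|H_i\|_F^2+2\sum_{i\le t}h_i^2\le\Theta.\tag{5.6}$$

From $1=\|R\|_F\le\|H_i\|_F+h_i+\eta$ and $\eta\le1/4$, we deduce $\|H_i\|_F^2+h_i^2\ge1/4$. Hence $t\le4\Theta/\varepsilon<K$, which proves the first claim.

Applying (5.6) at the last unsuccessful test, we find that the sum of all the $h_i^2$ is at most $\Theta/2+1$. By Proposition 5.1, the total number of evaluations is $\tilde{\mathcal O}(1/(\varepsilon\tau)+\tau^2W)$. It remains to insert the value of $\tau$. ■

As in [BB09], we count operations in real arithmetic and charge $\mathcal O(n^3)$ for an eigendecomposition. We charge the same for the monotone scalar equation that determines the multiplier of a ball constraint in the Appendix. These conventions do not affect the number of passes.

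**Theorem 5.1** *Let $0<\delta<1$. For every instance of $\mathcal P(\ell,\rho)$, a deterministic method finds a feasible solution of (3.1) with relative accuracy $\delta$ in*

$$\tilde{\mathcal O}\left(\frac{1+\ell}{\delta}+\left(\frac{(1+\ell)\rho}{\delta^2}\right)^{1/3}\right)$$

*passes over the constraints. It stores $\mathcal O(n^2)$ real numbers and performs $\mathcal O(n^3+mn^2)$ operations per pass. It can also be run as an operator method, with at most two operator evaluations in place of each pass.*

**Proof**
The number $\hat g$ and each matrix $Z(H)$ can be accumulated in one pass, because $\omega_j$ is recomputed from $B_j$, $S$, and $\hat g$. An operator method obtains the weights from $\mathcal A^*(S)$ in Step 2. It obtains $Z(H)$ from $\mathcal A^*(HH^T)$ and one evaluation of $\mathcal A$. The factors $L^{-1}$ can be applied outside the sums, so the $B_j$ need not be formed.

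Let $c_i:=(1+\delta/4)^i$. To test a value $c=c_i\in[1,\rho)$, we run Algorithm 5.1 on the matrices $(B_j+\ell I)/(c+\ell)$, with

$$W:=\frac{\rho+\ell}{c+\ell},\qquad\varepsilon:=\frac{\delta c}{4(c+\ell)}.$$

We abort when one of the bounds of Proposition 5.2 is exceeded. A test costs no more than the claimed number of passes, since $1/\varepsilon\le4(1+\ell)/\delta$ and $W/\varepsilon^2\le32\Lambda^3$.

A successful test gives $X\in\Delta_n^M$ with $\phi(X)\le c_{i+1}$. An aborted test proves $\phi^*>c_i$. The index $-1$ counts as aborted, and the first index with $c_i\ge\rho$ counts as successful with $X=I/n$.

By bisection, $\mathcal O(\ln(2\rho/\delta))$ tests produce a successful index $i$ whose predecessor is aborted. The matrix $L^{-T}XL^{-1}/c_{i+1}$ is then feasible, and its value is at least $(1+\delta/4)^{-2}/\phi^*\ge(1-\delta)\mathrm{OPT}$. ■

### 5.3 Finite precision and comparison of the bounds

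Theorem 4.1 counts bits, so we must check that the method fits its model. During an evaluation, we round the entries of each summand so that the total error has norm at most $\zeta/2$, and we then add $\zeta I/2$. As $\|H\|_F\le5$, the summands have norm at most $2W(25eW)^Q$. Thus $\tilde{\mathcal O}(1)$ bits per entry suffice.

To compute $\hat g$, we keep the logarithm of the partial sum, rounded down to a multiple of $\gamma/m$. The total error is at most $\gamma$, because $x\mapsto\ln(e^x+c)$ is increasing and 1-Lipschitz for $c>0$.

Every other quantity is a function of the rounded results of the previous passes. It is therefore enough to retain $\tilde{\mathcal O}(n^2)$ bits for each pass made. Combining this with Theorems 4.1, 4.2, and 5.1 gives the following.

**Corollary 5.1** *Let $0<\delta\le1/9$.*

1. *Assume that $\rho\ge(1+\ell)^2/\delta$ and that $\Lambda$ exceeds an absolute constant. Let $m=\lceil\Lambda^{16}\rceil$ and $n=\lceil\Lambda^3\ln(80m)\rceil$. With $\sqrt m$ bits of memory, the optimal number of passes on $\mathcal P(\ell,\rho)$ is $\Lambda$, up to a power of $\ln\Lambda$.*
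2. *Fix $\delta$, and let $\rho\ge3$, $n=\lceil(\rho/\delta)^4\rceil$, and $m=n^4$. The optimal number of operator evaluations on $\mathcal P(0,\rho)$ is $\rho^{1/3}$, up to a constant times a power of $\ln\rho$.*

*Both statements hold for deterministic and for randomized algorithms.*

Two gaps remain. For $\rho<(1+\ell)^2/\delta$, the term $(1+\ell)/\delta$ of Theorem 5.1 exceeds our lower bound. For operator methods with $\ell=0$ and $\rho\ge1/\delta$, our bounds differ by a factor $\delta^{-1/3}$.

## A Minimization of the proximal function

We prove Proposition 5.1 with the damped acceleration scheme of [CJJS24], and include the analysis for completeness. Note that $r/\tau\le1/2$, because $\tau\ge W^{-1/3}$.

Given matrices $H,V$ and a number $0<a\le4/\eta^2$, define

$$G(U):=(1+\tau)\,a\,F\left(\frac{H+\tau U}{1+\tau}\right),\qquad\mathcal B:=\{U:\|U-V\|_F\le r/\tau\}.$$

**Lemma A.1** *Assume that $H$ and all points of $\mathcal B$ have Frobenius norm at most $5$. Let $0<\xi<1$ with $\ln(1/\xi)=\tilde{\mathcal O}(1)$. For a tolerance with $\ln(1/\zeta)=\tilde{\mathcal O}(1)$, we can compute with $\tilde{\mathcal O}(1)$ evaluations a point $V_+\in\mathcal B$ and a number $\theta\in(0,1]$ such that*

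$$\|\theta\nabla G(V_+)+2(V_+-V)\|_F\le\xi.$$

*Moreover, $\theta=1$ or $\|V_+-V\|_F=r/\tau$.*

**Proof**
Let $Z_0$ be the result of an evaluation at $(H+\tau V)/(1+\tau)$, with $\zeta\le1$. For $U\in\mathcal B$, the argument of $F$ lies within distance $r$ of this point. By Lemma 5.1, the corresponding matrix $Z$ satisfies $Z_0/(2e)\preceq Z\preceq eZ_0$. Put

$$f(U):=G(U)+\|U-V\|_F^2,\qquad M:=\frac{e(2+4Q)a\tau^2}{1+\tau}Z_0+2I,\qquad\kappa:=e^2(2+4Q).$$

On $\mathcal B$, we then have $\|E\|_M^2/\kappa\le\nabla^2f[E,E]\le\|E\|_M^2$. Also, $\ln\|M\|=\tilde{\mathcal O}(1)$, since $\|Z_0\|\le2+2W(25eW)^Q$.

One evaluation gives an approximation $f'(U)$ of $\nabla f(U)$ with error at most $\chi:=10a\zeta$. Starting from $U_0:=V$, we iterate

$$U_{i+1}:=\arg\min_{U\in\mathcal B}\left\{\langle f'(U_i),U\rangle+\tfrac12\|U-U_i\|_M^2\right\}.$$

The optimality condition reads

$$f'(U_i)+M(U_{i+1}-U_i)+2\beta(U_{i+1}-V)=0,\tag{A.1}$$

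where $\beta\ge0$ vanishes unless $U_{i+1}$ is on the boundary of $\mathcal B$. In an eigenbasis of the $n\times n$ matrix $M$, this reduces to one monotone equation for $\beta$.

The point $U_{i+1}$ is the $\|\cdot\|_M$-projection of $U_i-M^{-1}f'(U_i)$ onto $\mathcal B$. With exact gradients, this map contracts $\|\cdot\|_M$ by the factor $1-1/\kappa$. Therefore $d_i:=\|U_{i+1}-U_i\|_M$ satisfies $d_i\le(1-1/\kappa)d_{i-1}+2\chi$, and

$$d_i\le e^{-i/\kappa}\|M\|^{1/2}+2\kappa\chi.$$

By (A.1) and the bounds on the Hessian,

$$\|\nabla G(U_{i+1})+2(1+\beta)(U_{i+1}-V)\|_F\le\|M\|d_i+\chi.$$

The right-hand side is at most $\xi$ for suitable $i=\tilde{\mathcal O}(1)$ and $\ln(1/\zeta)=\tilde{\mathcal O}(1)$. We return $V_+:=U_{i+1}$ and $\theta:=1/(1+\beta)$. ■

**Proof of Proposition 5.1**
Let $h:=\|H^*-R\|_F\le1$, and set

$$J_1:=\left\lceil\frac2\tau\ln\frac{20}{\eta^2r^2}\right\rceil,\qquad J:=J_1+\lceil3/r^2\rceil+1,\qquad\xi:=\frac{r^2}{3J}.$$

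We start from $H:=0$, $V:=R$, and $a:=r^2/5$. While $a<4/\eta^2$, we apply Lemma A.1 and replace $(H,V,a)$ by $(H_+,V_+,a_+)$, where

$$H_+:=\frac{H+\theta\tau V_+}{1+\theta\tau},\qquad a_+:=(1+\theta\tau)a.$$

Consider the quantity

$$\mathcal E:=a\big(F(H)-F(H^*)\big)+\|V-H^*\|_F^2,$$

which is initially at most $r^2+h^2$. As long as $\mathcal E\le3$, the points of $\mathcal B$ lie within distance $3$ of $H^*$ and have norm at most $5$. The same norm bound holds for $H$, a convex combination of $0$ and of earlier such points. Lemma A.1 is then applicable.

The convexity of $F$ gives

$$a_+F(H_+)\le(1-\theta)aF(H)+\theta G(V_+),\qquad G(H^*)\le aF(H)+\tau aF(H^*).$$

The convexity of $G$ and Lemma A.1 give

$$\begin{aligned}\theta\big(G(V_+)-G(H^*)\big)&\le2\langle V-V_+,V_+-H^*\rangle+3\xi\\&=\|V-H^*\|_F^2-\|V_+-H^*\|_F^2-\|V_+-V\|_F^2+3\xi.\end{aligned}$$

Together, these inequalities yield $\mathcal E_+\le\mathcal E-\|V_+-V\|_F^2+3\xi$. By induction, $\mathcal E\le h^2+2r^2\le3$ during the first $J$ steps.

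Each step with $\theta<1$ has $\|V_+-V\|_F=r/\tau$. Among the first $J$ steps, there are thus at most $2+\tau^2h^2/r^2\le3/r^2$ of this kind. Each step with $\theta=1$ multiplies $a$ by $1+\tau$, so there are at most $J_1$ of those. The loop therefore ends before step $J$, after at most

$$J_1+2+4QW\tau^2h^2$$

steps. At that time, strong convexity gives $\|H-H^*\|_F^2\le F(H)-F(H^*)\le3/a\le\eta^2$. ■
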